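# How nonlinear can a regression with functional errors-in-covariates be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** An analytic functional covariate can be separated from a banded measurement error at the level of covariances. This suffices for linear regression, and for quadratic regression on a Gaussian covariate. We ask how far the degree can be raised. Each curve is observed once, the covariate may have infinite rank, and the error is a finitely dependent process of unknown law. For bounded covariates, we show that the critical degree is $(a/4)\log n/\log\log n$, where $a=1$ for errors of finite variance and $a>1$ for errors with tails $\exp(-|u|^a)$. Below this degree the risk decays as a power of $n$, and above it no estimator is uniformly consistent. The constant depends neither on the bandwidth of the error nor on the domain of analyticity. It is the same for a scalar covariate and a known, least favourable error law. We deduce the minimax rate $(\log\log n/\log n)^\alpha$ for Hölder regression functions, the exact exponent for analytic ones, and the minimax Wasserstein rate for the law of the covariate. A grid of $\log n$ points suffices.

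**Keywords:** analytic continuation, deconvolution, functional polynomial regression, Kotlarski's identity, minimax rate.

## 1 Introduction

### Background

Correcting a linear regression for measurement error requires the covariance of the error. A nonlinear regression generally requires its whole distribution, which is either assumed known (Fan and Truong, 1993) or learned from replicates through the identity of Kotlarski (1967), as in Li and Vuong (1998) and Schennach (2004).

For functional data, the shape of the curves can take the place of such information. Descary and Panaretos (2019) proved that an analytic covariance and a banded covariance are determined by their sum. Chakraborty and Panaretos (2017) used this to estimate a functional linear model at rate $n^{-1/2}$. They assume a covariate of finite rank, an error bandwidth below $1/4$, and a grid of order at least $\sqrt n$. They also treat the quadratic model of Yao and Müller (2010) for a Gaussian covariate, whose covariance determines the fourth moments that are needed.

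Nonparametric regression with functional measurement error was studied by Guha Niyogi and Dey (2026), for a known error law. With Gaussian errors and a bounded product design whose coordinates decay geometrically, their estimator has uniform error of order $(\log n)^{-\alpha/4}$ for Hölder smoothness $\alpha<1$.

Unknown error laws have been treated in fixed dimension. Gassiat, Le Corff and Lehéricy (2022) showed that deconvolution is possible when the noise has two independent blocks and the blocks of the signal are suitably dependent. They obtained density rates that are powers of $\log\log n/\log n$, as in Meister (2007). Capitao-Miniconi, Gassiat and Lehéricy (2023, 2024) added almost matching Wasserstein bounds and minimax rates for replicated measurements. These bounds depend on the dimension, and do not give rates for a covariate of infinite rank.

### Setup and Contributions

We observe $n$ independent copies of $(y,W(t_1),\dots,W(t_L))$, where
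$$y=m(X)+\epsilon,\qquad W=X+U.$$
The grid is deterministic, with $t_j\in[(j-1)/L,j/L]$ and $L\ge\log n$. Fix $\rho,\sigma>0$, $\delta\in(0,1)$ and $a\ge1$.

* **(A1)** $X$ takes values in the set $\mathcal X$ of real functions on $[0,1]$ that extend holomorphically, with modulus at most 1, to $\Omega=\{z\in\mathbb C:\operatorname{dist}(z,[0,1])<\rho\}$.
* **(A2)** $|m|\le1$ on $\mathcal X$, $E(\epsilon\mid X)=0$ and $E\epsilon^2\le1$.
* **(A3)** $U$ is centred and independent of $(X,y)$. For each $t$, the families $\{U(s):s\le t\}$ and $\{U(s):s>t+\delta\}$ are independent.
* **(A4)** If $a=1$, then $\sup_tEU(t)^2\le\sigma^2$. If $a>1$, then $\sup_tE\exp(|U(t)/\sigma|^a)\le2$.

The laws of $X$ and $U$ are otherwise arbitrary and unknown. Condition (A3) strengthens the uncorrelatedness assumptions of Chakraborty and Panaretos to independence. Analyticity cannot be weakened to smoothness. Indeed, let $\psi$ be a bump supported in an interval of length $\delta$, and let $\xi_1,\xi_2$ be small, centred and i.i.d. The data $y=\xi_1$, $W=(\xi_1+\xi_2)\psi$ arise both from $X=\xi_1\psi$, $m(t\psi)=t$, and from $X=W$, $m(t\psi)=t/2$.

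Let $\mathcal P_p$ be the space of polynomial functionals
$$q(x)=\sum_{j=0}^p\langle\beta_j,x^{\otimes j}\rangle,\qquad \beta_j\in L^2([0,1]^j)\text{ symmetric},$$
and write $\|q\|_\infty$ for the supremum of $|q|$ over the unit ball of $L^2[0,1]$. Put
$$\ell=\frac{\log n}{\log\log n}.$$

Our main result is that polynomial regression is possible up to degree $(a/4)\ell$ and no further. The absence of $\delta$ and $\rho$ from this constant may be unexpected. When $\delta$ is close to 1, only two short end intervals carry independent errors. What is learned there must be continued analytically to $[0,1]$, with a stability exponent that degenerates as $\delta\to1$ or $\rho\to0$. The critical degree is nevertheless unaffected.

Section 2 constructs an estimator and proves an oracle inequality. Section 3 determines the critical degree and the minimax rates. Section 4 treats unknown model constants and unbounded covariates. The results are asymptotic, and we do not study numerical implementation.

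## 2 Methodology and Theoretical Properties

We write $\|\cdot\|$ for $L^2$ norms on $[0,1]^j$, $|\cdot|$ for the Euclidean norm of a vector or array, and $\|\cdot\|_X$ for the $L^2$ norm under the law of $X$. Positive constants $C,c$ depend only on the fixed parameters and may change from line to line. All $o(1)$ terms are deterministic and uniform over the model, and $n$ is taken large. We often use
$$\ell^\ell=n^{1+o(1)},\qquad (C\log\log n)^{C\ell}=n^{o(1)}.$$
Let $\Pi_D$ be the orthogonal projection onto the first $D$ Legendre polynomials on $[0,1]$. Bernstein's approximation theorem gives
$$\sup_{x\in\mathcal X}\|x-\Pi_Dx\|\le Ce^{-cD}.\tag{2.1}$$

### 2.1 The estimator

Let $P$ be the law of $(X,Z)$, where $Z=m(X)$. Let $(X^*,Z^*)$ be an independent pair with a candidate law $Q$. If $Q=P$, the difference of the two pairs is uncorrelated with every bounded function of $X+X^*$. For exponential functions, this restriction survives contamination, provided the difference and the sum are read at opposite ends of the interval. It is a version of Kotlarski's identity, in the linear form used for replicates by Kato, Sasaki and Ura (2021). This leads to the following procedure.

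**Step 1.** Put $h=\min\{(1-\delta)/3,\rho/4\}$, $I=[0,h]$, $J=[1-h,1]$ and $d=\lfloor h\log n/4\rfloor$. Cut $I$ into $2d$ equal pieces. Each has length at least $2/L$, so it contains a grid point. Choose grid points $s_1<\dots<s_d$ from the odd-numbered pieces, and set
$$x_I=d^{-1/2}(x(s_1),\dots,x(s_d)).$$
Define $x_J$ in the same way, and write $v(x,z)=(x_I,z)\in\mathbb R^{d+1}$.

**Step 2.** Let $\iota=\sqrt{-1}$ if $a=1$, and $\iota=1$ if $a>1$. Put $r=\ell^{1-1/a}/\sigma$. Let $\nu$ be the law of $ru\omega$, where $u$ and $\omega$ are independent and uniform on $[-1,1]$ and on the unit sphere of $\mathbb R^d$. Define
$$\Psi_n(g;Q)=\frac1n\sum_{i=1}^n\int\{v(W_i,y_i)-v(x,z)\}\,e^{\iota g'(W_i+x)_J}\,dQ(x,z).$$
Let $\widehat Q$ minimise $\|\Psi_n(\cdot;Q)\|_{L^2(\nu)}$ over probability measures on $\mathcal X\times[-1,1]$.

**Step 3.** Fix $\gamma\in(0,a/4)$. Put $p=\lfloor\gamma\ell\rfloor$, $D=\lceil\log n\rceil$ and $B_n=\exp(\log n/\sqrt{\log\log n})$. Let $\widehat m$ minimise $\int\{z-q(x)\}^2d\widehat Q$ over those $q\in\mathcal P_p$ with $q=q\circ\Pi_D$ and $\|q\|_\infty\le B_n$.

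Steps 2 and 3 minimise continuous convex functions over compact convex sets, since $\mathcal X$ is compact by Montel's theorem. Any measurable minimisers may be used. To state the result, define
$$\Delta_k(P,Q)=\sup_{q\in\mathcal P_k,\ \|q\|_\infty\le1}\left\{\Big|\int q(x)\,d(P-Q)\Big|+\Big|\int zq(x)\,d(P-Q)\Big|\right\}.$$

**Theorem 1.** *Assume (A1)–(A4). There are $c>0$ and $n_0$, depending only on $(\rho,\delta,\sigma,a,\gamma)$, such that for $n\ge n_0$:*

*(a)* $E\Delta_{2p}(P,\widehat Q)\le n^{-c}$.

*(b)* $E\|\widehat m-m\|_X^2\le\inf\{\|q-m\|_X^2:q\in\mathcal P_p,\ \|q\|_\infty\le B_n\}+n^{-c}$.

**Remark 1.** Polynomials are dense in $C(\mathcal X)$ by the Stone–Weierstrass theorem. Hence $\widehat m$ is consistent for every measurable $m$ satisfying (A2). The characteristic functional of $U$ is allowed to vanish.

**Remark 2.** The order of the steps in the proof matters. Passing from a transform to moments of order $k$ costs about $k^{k/a}$. Analytic continuation raises the error to a small power $\theta$. Continuing first would give the bound $k^{k/a}n^{-\theta/2}$. We extract the moments first and obtain $(k^{k/a}n^{-1/2})^\theta$, which tends to zero on a range of $k$ that does not depend on $\theta$. For this to work, continuation in $k$ variables and inversion of Kotlarski's identity must have constants no larger than $C^k$. Lemmas 2 and 3 provide these bounds.

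### 2.2 Three lemmas

**Lemma 1.** *(i) If $\pi(t)=\sum_{j\le k}c_jt^j$ has coefficients in $\mathbb C^N$, then $\max_j|c_j|\le C^{k+1}\|\pi\|_{L^2[-1,1]}$, with $C$ absolute.*

*(ii) If $T$ is a symmetric tensor of order $j\le C\ell$ on $\mathbb R^N$, with $N\le C\log n$, and $\omega$ is uniform on the unit sphere, then $|T|^2\le n^{o(1)}E\langle T,\omega^{\otimes j}\rangle^2$.*

*Proof.* (i) Expand $\pi$ in orthonormal Legendre polynomials. Their coefficients grow at most geometrically with the degree.

(ii) Let $\zeta$ be standard normal in $\mathbb R^N$. The projection of $\langle T,\zeta^{\otimes j}\rangle$ onto the Hermite polynomials of degree $j$ has second moment $j!|T|^2$. Thus
$$j!|T|^2\le E|\zeta|^{2j}\,E\langle T,\omega^{\otimes j}\rangle^2.$$
Finally, $E|\zeta|^{2j}/j!\le(N+2j)^j/j!\le(C\log\log n)^{C\ell}$. ∎

Let $\mathcal H$ be the real Hilbert space of holomorphic functions on $\Omega$ that are real on $[0,1]$ and square integrable with respect to area. It contains $\mathcal X$ as a compact subset. For $T\in\mathcal H^{\otimes j}$ and $S=(S_1,\dots,S_j)\in\{I,J\}^j$, let $T_S$ be the array obtained by applying $x\mapsto x_{S_i}$ to the $i$th factor.

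**Lemma 2.** *There are $\theta\in(0,1/2]$ and $C$, independent of $j$ and $n$, such that $\|T\|_{\mathcal H^{\otimes j}}\le1$ implies*
$$\|T\|\le C^j(|T_S|+n^{-1})^\theta .$$

*Proof.* We begin with one variable. Let $\|x\|_{\mathcal H}=1$. Then $|x|\le C$ on the $\rho/2$-neighbourhood $\Omega'$ of $[0,1]$, and $|x^{(k)}|/k!\le C(2/\rho)^k$ on $[0,1]$.

For $1\le k\le d$, put $N=\lfloor d/k\rfloor\ge d/(2k)$. The $N$ subgrids $\{s_i,s_{i+N},\dots,s_{i+(k-1)N}\}$, $1\le i\le N$, are disjoint. On one of them, therefore, the sum of the values of $x^2$ is at most $2k|x_I|^2$. Its consecutive nodes are at least $h/(4k)$ apart, so its Lebesgue constant on $I$ is at most
$$\sum_{i=1}^k\frac{(4k)^{k-1}}{(i-1)!(k-i)!}\le(8e)^k.$$
Since $h\le\rho/4$, Lagrange interpolation gives
$$\sup_I|x|\le C^k|x_I|+C2^{-k}.$$
This also holds for $k=0$. Put $\eta=\min(1,|x_I|+n^{-1})$ and take $k=\lfloor c\log(1/\eta)\rfloor$. For small $c$ we have $k\le d$, and we obtain $\sup_I|x|\le C\eta^{c'}$ with $c'>0$.

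The two-constants theorem (Ransford, 1995, §4.3) states that
$$|x(t)|\le(\sup_I|x|)^{w(t)}(\sup_{\Omega'}|x|)^{1-w(t)},$$
where $w$ is the harmonic measure of $I$ in $\Omega'\setminus I$. Extended by 1 on $I$, the function $w$ is continuous and positive on $[0,1]$. The same argument applies to $J$. Hence, for some $\theta\in(0,1/2]$ and for $K\in\{I,J\}$,
$$\|x\|\le C\langle A_Kx,x\rangle_{\mathcal H}^{\theta}\qquad\text{when }\|x\|_{\mathcal H}=1.\tag{2.2}$$
Here $A_K$ is the positive operator with quadratic form $|x_K|^2+n^{-2}\|x\|_{\mathcal H}^2$. Its norm is bounded by a constant $C_0$.

Next we turn (2.2) into an operator inequality. Write an arbitrary $x\in\mathcal H$ as $\sum_{i\ge0}x_i$, with $x_i$ in the spectral subspace of $A_K$ for $(C_02^{-i-1},C_02^{-i}]$. By (2.2) and the Cauchy–Schwarz inequality,
$$\|x\|^2\le C\Big(\sum_i2^{-i\theta}\|x_i\|_{\mathcal H}\Big)^2\le C\sum_i2^{-i\theta}\|x_i\|_{\mathcal H}^2\le C\langle A_K^\theta x,x\rangle_{\mathcal H}.$$
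Thus $\Gamma\preceq CA_K^\theta$, where $\Gamma$ has quadratic form $\|x\|^2$.

Tensor products preserve order between positive operators. With $A=A_{S_1}\otimes\dots\otimes A_{S_j}$, Hölder's inequality for the spectral measure of $A$ gives
$$\|T\|^2=\langle\Gamma^{\otimes j}T,T\rangle\le C^j\langle A^\theta T,T\rangle\le C^j\langle AT,T\rangle^\theta.$$
Expanding the product that defines $A$ shows that $\langle AT,T\rangle\le|T_S|^2+C^jn^{-2}$. ∎

**Lemma 3.** *Let $(\xi,Z)$ and $(\xi^*,Z^*)$ be independent pairs with values in $[-1,1]^2$, and let $0<\eta\le1$. Suppose that, for $0\le j<k$,*
$$|E(\xi-\xi^*)(\xi+\xi^*)^j|\le\eta,\qquad|E(Z-Z^*)(\xi+\xi^*)^j|\le\eta.$$
*Then, for $0\le j<k$ and an absolute constant $C$,*
$$|E\xi^j-E\xi^{*j}|+|EZ\xi^j-EZ^*\xi^{*j}|\le C^k\eta^{1-j/k}.$$

*Proof.* Put $F(t)=Ee^{t\xi}$ and $F_1(t)=EZe^{t\xi}$, and define $G,G_1$ from the starred pair. Let $R=k\eta^{1/k}$, so that $R\le k$ and $R^k/k!\le e^k\eta$. We have
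$$F'G-FG'=E(\xi-\xi^*)e^{t(\xi+\xi^*)},\qquad F_1G-FG_1=E(Z-Z^*)e^{t(\xi+\xi^*)}.$$
By Taylor expansion, both are bounded on $[-R,R]$ by $\eta e^R+2e^{2R}(2R)^k/k!\le C^k\eta$.

On this interval, $e^{-k}\le G\le e^k$ and $|G_1|\le e^k$. Integrating $(F/G)'=(F'G-FG')/G^2$ from 0 gives $|F-G|\le C^k\eta$. The identity
$$F_1-G_1=\{F_1G-FG_1+G_1(F-G)\}/G$$
then gives $|F_1-G_1|\le C^k\eta$.

The Taylor polynomials of degree $k-1$ of these two differences have remainders at most $2e^RR^k/k!$. They are therefore also bounded by $C^k\eta$ on $[-R,R]$. By Lemma 1(i), their $j$th derivatives at 0 are at most $C^k\eta\,j!R^{-j}\le C^k\eta^{1-j/k}$. ∎

### 2.3 Proof of Theorem 1

(a) Fix $\gamma_1\in(2\gamma,a/2)$. Put $k=\lfloor\gamma_1\ell\rfloor$ and $\tau=(1/2-\gamma_1/a)/3>0$.

*The contrast.* Write $V=X+X^*$, $\phi(g)=Ee^{\iota g'U_J}$ and
$$H_Q(g)=E\big[\{v(X,Z)-v(X^*,Z^*)\}e^{\iota g'V_J}\big].$$
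The intervals $I$ and $J$ are more than $\delta$ apart, so $U_J$ is independent of $(U_I,X,y)$. Since $EU_I=0$ and $E(y\mid X)=Z$, we get $E\Psi_n(g;Q)=\phi(g)H_Q(g)$. By symmetry, $H_P=0$.

For $|g|\le r$ we claim that
$$|\phi(g)|\ge1/2,\qquad E|e^{\iota g'U_J}|^2\le2e^{C\ell}.\tag{2.3}$$
If $a=1$, this follows from $E(g'U_J)^2\le1$. If $a>1$, Jensen's inequality gives $\phi\ge1$. Moreover, $Y=g'U_J/(\sigma r)$ is a linear combination of the variables $U(t)/\sigma$ whose absolute coefficients sum to at most 1. Hence $Ee^{|Y|^a}\le2$ by convexity. Young's inequality gives $2\sigma rY\le|Y|^a+(2\sigma r)^{a/(a-1)}=|Y|^a+C\ell$, and (2.3) follows.

Let $\mathbb P_n-\mathbb P$ denote a sample mean minus its expectation. For every $Q$, the difference $|\Psi_n(g;Q)-\phi(g)H_Q(g)|$ is at most
$$e_n(g)=e^r\Big\{\big|(\mathbb P_n-\mathbb P)\,v(W,y)e^{\iota g'W_J}\big|+2\big|(\mathbb P_n-\mathbb P)\,e^{\iota g'W_J}\big|\Big\}.$$
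We have $E|v(W,y)|^2\le C$ and $r\le C\ell$. Independence and (2.3) then give $Ee_n(g)^2\le n^{-1+o(1)}$. Comparing the criterion at $\widehat Q$ and at $P$ yields $\|H_{\widehat Q}\|_{L^2(\nu)}\le4\|e_n\|_{L^2(\nu)}$. By Markov's inequality, with probability at least $1-n^{-\tau}$ the measure $Q=\widehat Q$ satisfies
$$\|H_Q\|_{L^2(\nu)}\le n^{-1/2+\tau}.\tag{2.4}$$
Since $\Delta_{2p}\le4$, it suffices to prove $\Delta_{2p}(P,Q)\le n^{-c}$ for every fixed $Q$ satisfying (2.4).

*Moments on the end intervals.* Define
$$M_j=E\{(X-X^*)\otimes V^{\otimes j}\},\qquad\widetilde M_j=E\{(Z-Z^*)V^{\otimes j}\},$$
and $c_j(\omega)=E[\{v(X,Z)-v(X^*,Z^*)\}(\omega'V_J)^j]$. Then
$$H_Q(ru\omega)=\sum_{j\ge0}\frac{(\iota ru)^j}{j!}\,c_j(\omega).$$
Let $K=\lceil a\ell\rceil>k$. For $|u|\le1$, the terms with $j\ge K$ contribute at most
$$3e^{2r}(2r)^K/K!\le C^\ell\ell^{-K/a}\le n^{-1+o(1)}.$$
Apply Lemma 1(i) to the remaining polynomial in $u$, square, and average over $\omega$. For $j<k$ we have $j!r^{-j}\le(C\ell^{1/a})^k=n^{\gamma_1/a+o(1)}$. Therefore
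$$\{E_\omega|c_j(\omega)|^2\}^{1/2}\le j!r^{-j}n^{-1/2+\tau+o(1)}\le n^{-2\tau+o(1)}.$$
Lemma 1(ii), applied to each coordinate of $c_j$, gives
$$|(M_j)_{(I,J,\dots,J)}|+|(\widetilde M_j)_{(J,\dots,J)}|\le n^{-2\tau+o(1)}.$$

*Continuation and inversion.* The norms of $M_j$ and $\widetilde M_j$ in the tensor powers of $\mathcal H$ are at most $C^{j+1}=n^{o(1)}$. Lemma 2 thus yields
$$\|M_j\|+\|\widetilde M_j\|\le n^{-\tau\theta},\qquad j<k,$$
where the scalar $\widetilde M_0$ needs no continuation. For any unit vector $f\in L^2[0,1]$, Lemma 3 now applies with $\xi=\langle X,f\rangle$, $\xi^*=\langle X^*,f\rangle$ and $\eta=n^{-\tau\theta}$. Since $2p/k\to2\gamma/\gamma_1<1$, we obtain
$$\sup_{\|f\|=1}\Big|\int z^i\langle x,f\rangle^j\,d(P-Q)\Big|\le n^{-c},\qquad i\in\{0,1\},\ j\le2p.\tag{2.5}$$

*General polynomials.* Let $q=\sum_{j\le2p}\langle\beta_j,x^{\otimes j}\rangle$ with $\|q\|_\infty\le1$. Lemma 1(i), applied to $t\mapsto q(tx)$, bounds each homogeneous term by $n^{o(1)}$ on the unit ball. Polarisation costs a factor of at most $e^j$, so $q$ is $n^{o(1)}$-Lipschitz there. By (2.1),
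$$\sup_{\mathcal X}|q-q\circ\Pi_D|\le n^{-c}.\tag{2.6}$$
Now apply Lemma 1(ii) in the range of $\Pi_D$. It gives $\|\Pi_D^{\otimes j}\beta_j\|\le n^{o(1)}$. Together with (2.5), it also gives
$$\Big\|\int z^i(\Pi_Dx)^{\otimes j}\,d(P-Q)\Big\|\le n^{-c+o(1)}.$$
The Cauchy–Schwarz inequality and (2.6) complete the proof of (a).

(b) We have $\int(q^2-2zq)\,dP=\|q-m\|_X^2-\|m\|_X^2$. On the class in Step 3, replacing $P$ by $\widehat Q$ changes this integral by at most $3B_n^2\Delta_{2p}(P,\widehat Q)$. Hence $\|\widehat m-m\|_X^2$ exceeds the minimum of $\|q-m\|_X^2$ over that class by at most $6B_n^2\Delta_{2p}(P,\widehat Q)$. Since $B_n=n^{o(1)}$, (2.6) shows that the restriction $q=q\circ\Pi_D$ raises the infimum by at most $n^{-c+o(1)}$. Part (a) finishes the proof. ∎

## 3 The critical degree and minimax rates

For a class $\mathcal M$ of regression functions, let
$$R_n(\mathcal M)=\inf_{\widetilde m}\sup\big(E\|\widetilde m-m\|_X^2\big)^{1/2}.$$
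The infimum is over all estimators, and the supremum is over all specifications satisfying (A1)–(A4) with $m\in\mathcal M$. We consider three classes.

* The polynomial class $\mathcal B_p$ consists of the $m\in\mathcal P_p$ with $\|m\|_\infty\le1$.
* The analytic class $\mathcal A_\lambda$ consists of the $m$ with $\|m\|_\infty\le1$ and $\inf_{q\in\mathcal P_p}\|m-q\|_\infty\le e^{-\lambda p}$ for all $p$. Up to a constant factor, every functional logistic regression belongs to some $\mathcal A_\lambda$.
* For $s=\lceil\alpha\rceil$, the Hölder class $\mathcal C_\alpha$ consists of the functions on $L^2[0,1]$ whose Fréchet derivatives of orders $0,\dots,s-1$ have norm at most 1, the last being Hölder of order $\alpha-s+1$ with constant 1.

**Theorem 2.** *Fix $\rho,\sigma>0$, $\delta\in(0,1)$ and $a\ge1$.*

*(a) If $0<\gamma<a/4$, then $R_n(\mathcal B_{\lfloor\gamma\ell\rfloor})=O(n^{-c})$ for some $c>0$. If $\gamma>a/4$, then $\liminf_nR_n(\mathcal B_{\lfloor\gamma\ell\rfloor})>0$.*

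*(b) For every $\lambda>0$, $R_n(\mathcal A_\lambda)=\exp\{-(a\lambda/4+o(1))\ell\}$.*

*(c) For every $\alpha>0$, $R_n(\mathcal C_\alpha)\asymp\ell^{-\alpha}$.*

*(d) The minimax risk for the law of $X$, in the 1-Wasserstein distance on $L^2[0,1]$, is of order $\ell^{-1}$.*

*The lower bounds persist if the paths of $X$ are constant, the curves are fully observed, and the law of $U$ is disclosed. For $a=2$, they hold with Gaussian $U$.*

**Remark 3.** In the worst case, then, infinite rank, an unknown error law and the lack of replicates leave these rates unchanged. For a scalar variable with known Gaussian noise, the rate in (d) is that of Wu and Yang (2020). Our lower bounds use moment matching, as they do and as in Cai and Low (2011). We do not determine the best exponent $c$ in (a), or the behaviour at $\gamma=a/4$.

The upper bounds need a Jackson inequality that is free of dimension.

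**Lemma 4.** *For $m\in\mathcal C_\alpha$ and $p\ge2$, there is $q\in\mathcal P_p$ with $\sup_{\mathcal X}|m-q|\le Cp^{-\alpha}$ and $\|q\|_\infty\le(C\log p)^{2p}$.*

*Proof.* Let $x_i$ be the coordinates of $x$ in the Legendre basis $(e_i)_{i\ge1}$. By (2.1), there is $A\ge1$ with $\sum_ii|x_i|\le A$ on $\mathcal X$. There is also $N\le C\log p$ with $|m(x)-m(\Pi_Nx)|\le p^{-\alpha}$ on $\mathcal X$.

Let $\zeta_1,\dots,\zeta_N$ be i.i.d. with a fixed Schwartz density whose Fourier transform is supported in $[-1,1]$. Put $V=\sum_{i\le N}\zeta_ie_i/i$. Since $\sum i^{-2}<\infty$, Minkowski's inequality bounds every moment of $\|V\|$ uniformly in $N$. With $\kappa=2eA/p$, define
$$\overline m(x)=\sum_{j=1}^s(-1)^{j+1}\binom sj E\,m(\Pi_Nx+j\kappa V).$$
An $s$th difference of $m$ with increment $v$ is at most $\|v\|^\alpha$ in modulus. Hence $|\overline m-m|\le Cp^{-\alpha}$ on $\mathcal X$.

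As a function of $(x_1,\dots,x_N)$, $\overline m$ is bounded by $2^s$ and has spectrum in $\prod_i[-i/\kappa,i/\kappa]$. Bernstein's inequality for band-limited functions gives
$$\Big|\frac{d^j}{dt^j}\overline m(tx)\Big|\le2^s\Big(\kappa^{-1}\sum_{i\le N}i|x_i|\Big)^j.$$
Let $q$ be the Taylor polynomial of $\overline m$ at 0 of degree $p$. On $\mathcal X$, its remainder is at most $2^s\{p/(2e)\}^{p+1}/(p+1)!\le2^{s-p}$. On the unit ball we have $\sum_{i\le N}i|x_i|\le N^{3/2}$, so $\|q\|_\infty\le2^se^pN^{3p/2}$. ∎

For the lower bounds, let $X$ be the constant function $\xi\in[-1,1]$, and let $y\in\{-1,1\}$. If $E(y\mid\xi)=\mu(\xi)$, we take $m(x)=\mu(\int_0^1x)$.

**Lemma 5.** *Let $\gamma_1>a/2$. There is a process $U$ satisfying (A3) and (A4), Gaussian if $a=2$, with the following property. Suppose that two laws of $(\xi,y)$ have the same $E\xi^j$ and $Ey\xi^j$ for $0\le j<k$, where $k\ge\gamma_1\ell$. Suppose also that the first gives mass $1/4$ to each of $(0,1)$ and $(0,-1)$. Then the total variation distance between the two laws of $(y_i,W_i)_{i\le n}$ tends to zero.*

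*Proof.* Take $b=a$ if $a>1$, and any $b\in(1,2\gamma_1)$ if $a=1$. We first construct an even, positive, entire density $f$ such that
$$\int e^{c|t|^b}f(t)\,dt<\infty,\qquad\int\frac{|f(t-z)|^2}{f(t)}\,dt\le Ce^{C|z|^b}\quad(z\in\mathbb C).\tag{3.1}$$
For $b=2$, the normal density has these properties.

For any $b>1$, there is a nonzero entire function $\varphi$ with
$$|\varphi(z)|\le C\exp(-c|\operatorname{Re}z|^b+C|\operatorname{Im}z|^b).$$
This is the nontriviality of the space $S_{1/b}^{1-1/b}$ (Gel'fand and Shilov, 1968, Ch. IV, §§2 and 8). Replace $\varphi(z)$ by $\varphi(z)\overline{\varphi(\bar z)}$, symmetrise and normalise. We may then assume that $\varphi$ is an even density with $|\varphi(u-z)|\le C\exp(-c_0|u|^b+C|z|^b)$ for real $u$ and some $c_0>0$.

Let $f=\varphi*g$, where $g$ is the density proportional to $e^{-\kappa|t|^b}$. The first condition in (3.1) holds, and $f(t)\ge ce^{-\kappa(|t|+1)^b}$. By the Cauchy–Schwarz inequality,
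$$|f(t-z)|^2\le Ce^{C|z|^b}\int e^{-c_0|u|^b}g(t-u)^2\,du.$$
Since $(|t|+1)^b\le\frac32|t-u|^b+C_b(1+|u|^b)$, we also have
$$\int\frac{g(t-u)^2}{f(t)}\,dt\le Ce^{\kappa C_b|u|^b}.$$
Choosing $\kappa<c_0/C_b$ proves (3.1).

Rescale $f$ so that it satisfies the moment bound in (A4). This changes only the constants in (3.1). Divide $[0,1]$ into $N=\lceil1/\delta\rceil$ equal intervals, and let $U$ be constant on each, with independent values of density $f$. Then (A3) holds. Given $\xi$, the curve $W$ is equivalent to a vector with density $F_\xi(w)=\prod_{i\le N}f(w_i-\xi)$.

Expand $F_z/F_0=\sum_jz^jh_j$. Parseval's identity on $|z|=R$ and (3.1) give $R^{2j}\|h_j\|_{L^2(F_0)}^2\le Ce^{CR^b}$. Taking $R=j^{1/b}$, we find
$$\|h_j\|_{L^2(F_0)}\le C^jj^{-j/b},\qquad j\ge1.$$
The density of $(W,y)$ at $(w,\pm1)$ is
$$\tfrac12F_0(w)\sum_jh_j(w)\,E\{(1\pm y)\xi^j\}.$$
The terms with $j<k$ agree under the two laws, and under the first law the density is at least $F_0/4$. The chi-squared divergence for one observation is therefore at most
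$$C\Big(\sum_{j\ge k}C^jj^{-j/b}\Big)^2\le n^{-2\gamma_1/b+o(1)}=o(1/n).$$
The divergence for $n$ observations consequently tends to zero. ∎

*Proof of Theorem 2.* We start with the upper bounds. Those in (a) and (b) follow from Theorem 1(b), taking $\gamma$ arbitrarily close to $a/4$ for (b). For (c), use Lemma 4 and note that $(C\log p)^{2p}\le B_n$ for large $n$.

For (d), a 1-Lipschitz function vanishing at 0 can be truncated to $[-1,1]$ without changing it on $\mathcal X$. It then belongs to $\mathcal C_1$. By Kantorovich duality and Lemma 4, the first marginals of $P$ and $\widehat Q$ are at distance at most $C/p+B_n\Delta_{2p}(P,\widehat Q)$. Now apply Theorem 1(a).

For the lower bound in (a), let $\gamma>a/4$ and let $p$ be the largest odd integer not exceeding $\gamma\ell$. Write $\pi$ for the arcsine law on $[-1,1]$, $T_j$ for the Chebyshev polynomials, and $\delta_0$ for the unit mass at 0. Consider the laws of $\xi$ and regression functions
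$$P_0=\tfrac12\delta_0+\tfrac12\pi,\quad\mu_0=\tfrac12T_p,\qquad\qquad P_1=P_0+\tfrac14T_{2p}\,\pi,\quad\mu_1=\tfrac25T_p.$$
Since $T_p(0)=0$ and $2T_pT_{2p}=T_p+T_{3p}$, we have
$$\mu_1P_1-\mu_0P_0=\tfrac1{20}T_{3p}\,\pi.$$
By orthogonality, Lemma 5 applies with $k=2p$ and any $\gamma_1\in(a/2,2\gamma)$. Also $P_1\ge P_0/2$ and $\|\mu_0-\mu_1\|_{L^2(P_0)}^2=1/400$. By Le Cam's two-point argument, the two squared risks of any estimator sum to at least $(1-o(1))/1600$.

For (b), multiply both regression functions by $e^{-\lambda p}$, which places them in $\mathcal A_\lambda$. The same argument gives $R_n(\mathcal A_\lambda)\ge ce^{-\lambda\gamma\ell}$ for every $\gamma>a/4$.

For (c) and (d), take $k=\lceil a\ell\rceil$ and a nonzero smooth function $\psi$ supported in $(0,1)$, with $|\psi|\le1$. Consider
$$w(t)=\sum_{i=-k}^{k-1}c_i\,\psi(kt-i).$$
Choose $(c_i)$ to be an extreme point of the subset of $[-1,1]^{2k}$ on which $\int t^jw(t)\,dt=0$ for $0\le j<k$. At least $k$ of its coordinates equal $\pm1$. Thus $\int w^2\ge\int\psi^2$, while $w(0)=0$ and $\sup|w^{(j)}|\le C_jk^j$. Now let $P_0$ be the equal mixture of $\delta_0$ and the uniform law on $[-1,1]$.

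For (c), use this law with $\mu_0=0$ and $\mu_1=ck^{-\alpha}w$. For small $c$, both define members of $\mathcal C_\alpha$, and their distance in $L^2(P_0)$ is of order $k^{-\alpha}$.

For (d), take $\mu_0=\mu_1=0$ and $dP_1=dP_0+\frac14w\,dt$. Testing against the 1-Lipschitz function $cw/k$ shows that the two laws are at Wasserstein distance at least $c'/k$ for some $c'>0$.

In both cases, Lemma 5 and the two-point argument complete the proof. ∎

## 4 Case when the model constants are unknown or $X$ is unbounded

Because the admissible degree does not depend on $\delta$, $\rho$ or $\sigma$, these constants need not be known. The bound on $X$ can also be relaxed. Part (b) below covers Gaussian covariates of finite rank with eigenfunctions analytic on $[0,1]$, as in the quadratic model of Chakraborty and Panaretos (2017).

**Proposition 1.** *(a) There is one estimator, depending on none of $\rho,\delta,\sigma,a,\alpha$, that attains the rate in Theorem 2(c) for all values of these parameters.*

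*(b) Replace the bound $|X|\le1$ in (A1) by $E\exp(\sup_\Omega|X|^2/A^2)\le2$ for a fixed $A$. Then the minimax risk over $\mathcal C_\alpha$ is $O\{(\log\log n/\sqrt{\log n})^\alpha\}$.*

**Remark 4.** We do not claim that the rate in (b) is optimal.

*Proof of Proposition 1.* (a) For $i\ge2$, let $\widehat m^{(i)}$ be the estimator built with $a=1$, $\gamma=1/5$ and $\rho=1-\delta=1/\sigma=1/i$. Over the corresponding model, the remainder in Theorem 1(b) is at most $e^{-\sqrt{\log n}}$ once $n\ge n_i$, for some deterministic $n_i$. Choose $i(n)\to\infty$ so slowly that $n\ge n_{i(n)}$ for large $n$, and use $\widehat m^{(i(n))}$.

Every fixed model is eventually contained in the $i(n)$th one. The infimum in Theorem 1(b) does not depend on $i$. Lemma 4, applied with the true $\rho$, bounds it by $C\ell^{-2\alpha}$.

(b) Put $A_n=A\sqrt{2\log n}$, so that $\sup_\Omega|X|>A_n$ has probability at most $2n^{-2}$. Condition on the event that no $X_i$ exceeds this bound. The pairs $(y_i,W_i/A_n)$ are then i.i.d. and satisfy (A1)–(A4), except that the bound on $E\epsilon^2$ becomes 2. This affects only constants.

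Their regression function is $x\mapsto m(A_nx)$, which belongs to $A_n^\alpha\mathcal C_\alpha$. Since $A_n^\alpha(C\log p)^{2p}\le B_n$, Theorem 1(b) and Lemma 4 bound the conditional squared risk by $C(A_n/\ell)^{2\alpha}$. Undo the scaling and truncate the estimator to $[-1,1]$. The exceptional events, for the sample and for a new covariate, add $O(1/n)$ to the squared risk. ∎
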